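\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Eind}{\mathcal{E}_{\mathrm{ind}}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Car}{\mathcal{C}}
\newcommand{\DR}{\Delta\mathrm{R}}
\newcommand{\PRG}{\mathrm{PRG}}

\title{\bf Convex surrogates in Markov random fields:\\
A loss that no wrong model can offset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider denoising in a Markov random field by a convex variational
method, with a model that may be fitted incorrectly on purpose so as to
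offset the errors of the method. Wainwright (2006) proposed this scheme
and bounded its excess mean-squared error from above. We determine how
small the excess can be made in the worst case. Assuming that one-way
functions exist, we construct fields on which ordinary sum-product is
asymptotically Bayes optimal, whereas \emph{every} convex surrogate with
polynomial-time pseudomarginals does no better than the model that treats
all nodes as independent. This holds whatever parameters are fitted, even
if each observation may also be given its own weight. The independence
model attains the bound. Under the sparse parity-with-noise assumption, we
obtain the same separation for unweighted observations, up to any
$\epsilon>0$, on models of bounded degree with bounded couplings and no
hidden nodes. These include Ising models, on which the successful
predictor is local and Lipschitz stable.
\end{abstract}

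{\footnotesize\noindent{\bf Keywords:} Markov random field; convex
relaxation; sum-product algorithm; inconsistent estimation; prediction
error; monotone operator; pseudorandomness; lower bound.}

\section{Introduction}

Optimal prediction in a Markov random field requires posterior marginals,
which are the derivatives of a convex but generally intractable log
partition function. Convex variational methods replace this function by a
tractable convex surrogate. Their optimum is unique, and it typically
depends on the data in a stable way. The ordinary sum-product algorithm
has neither guarantee.

Wainwright~\cite{W} observed that a model intended for use with a
surrogate need not be the true one. Fitting the parameters with the same
surrogate gives an inconsistent estimator, whose bias cancels part of the
error made in prediction. For a Gaussian mixture observation model, he
bounded the resulting loss relative to the Bayes optimum. In his
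experiments the tree-reweighted method stayed close to that optimum, while
sum-product could fall behind even the independence model. One can go
further and train the surrogate itself for predictive accuracy, as
Domke~\cite{Domke} does. It is then natural to ask how much of the loss
can be removed when the surrogate and the model are both chosen freely.

Several limits on approximate inference are known. Heinemann and
Globerson~\cite{HG} exhibit marginals that Bethe learning cannot match.
Meshi et al.~\cite{Meshi} note that convex methods often fail to improve on
sum-product in practice, and that this lacks a theoretical explanation.
Bazzi, Ghazi and Urbanke~\cite{BGU} show that the linear programming
decoder does not profit from the boundary of a spatially coupled code.
There are exponential lower bounds for input convex
networks~\cite{HL} and for semidefinite formulations~\cite{KL,PP}. These
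bounds concern particular representations of a convex function. They apply
also to polytopes over which optimization is easy, and so do not limit
efficient convex methods in general. In high-dimensional regression,
convex penalties can be worse than message passing for purely statistical
reasons~\cite{CM,TYR}. No such obstruction exists here, since the exact
posterior means form the gradient of a convex function. Finally, hardness
results for denoising such as~\cite{Song} apply to all algorithms, and do
not distinguish convex ones from the rest.

\subsection{Overview}

We show that convexity and efficiency can be incompatible with any gain
over the independence model, in problems where each one separately is
compatible with optimal prediction. To our knowledge, this is the first
separation between sum-product and the class of all efficient convex
surrogates. It also gives the exact worst-case loss of the best such
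surrogate, for every two-component Gaussian mixture and every
signal-to-noise ratio (SNR). The results are conditional. Some hypothesis
is needed, because if partition functions had small circuits, then the
exact log partition function would be an efficient surrogate.

The main idea is that a convex method cannot let a few observations
control many predictions. More precisely, damage to $o(N)$ of the $N$
observations can be paid for by a small favorable shift of the others.
This trade is related to the exchange of crossover probability for
``LP excess'' in~\cite{BGU}, but it needs only monotonicity of the
gradient. We apply it to models in which a few nodes spell out a key, and
the other nodes are a pseudorandom function of that key. Sum-product reads
the key and computes the rest. A successful convex method would continue
to succeed with the key erased, and would thereby break the generator.

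An obvious response is to give the key nodes very large weights. We rule
this out by splitting the key into shares, which are stored at random
addresses with barely enough repetition to be read. Whatever weights are
chosen, every bit of the key then depends on some lightly weighted
observations.

Section~\ref{SecBack} sets up the problem, and Section~\ref{SecCons}
describes the models. Section~\ref{SecAnal} analyzes the convex and the
non-convex predictors. The two theorems are stated and proved in
Section~\ref{SecPerf}, and Section~\ref{SecDisc} discusses their scope.
Three lemmas are proved in the appendices.

\section{Background and problem statement}
\label{SecBack}

\subsection{Observation model}

We consider pairwise Markov random fields with $N$ observed nodes, and
possibly some hidden ones. Each observed node has a \emph{label}
$X_s\in\{-1,+1\}$, which is a fixed function of its state. In all our
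models each label is marginally uniform. As in~\cite{W}, given the labels,
we draw independent signals and observations
\[
Z_s\sim \mathcal N(\nu_{X_s},\sigma_{X_s}^2),\qquad
Y_s=\alpha Z_s+\sqrt{1-\alpha^2}\,W_s,\qquad W_s\sim \mathcal N(0,1).
\]
An \emph{observation model} is a choice of $\alpha\in(0,1)$ and of two
distinct components $(\nu_\pm,\sigma_\pm^2)$. It is fixed as $N$ grows.
Writing $v_x=\alpha^2\sigma_x^2+1-\alpha^2$, we have
$Y_s=\alpha\nu_{X_s}+v_{X_s}^{1/2}G_s$, where the standard Gaussian vector
$G$ is independent of $X$. Let $p_x$ be the density of $Y_s$ given
$X_s=x$, and put
\[
\gamma(y)=\frac12\log\frac{p_+(y)}{p_-(y)},\qquad
g_x(y)=\nu_x+\frac{\alpha\sigma_x^2}{v_x}(y-\alpha\nu_x),\qquad
\lambda(y)=\frac{(g_+(y)-g_-(y))^2}{4}.
\]
Here $\gamma(\cdot)$ is a non-constant polynomial and $\lambda(\cdot)$ is
a nonzero polynomial. Conditioning on $Y$ adds the potential
$\gamma_sx_s$ at node $s$, where $\gamma_s=\gamma(Y_s)$ is called the
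\emph{field}.

Approximate posterior means $\tau\in[-1,1]^N$ of the labels give the
prediction
\[
\widehat z_s=\tfrac{1+\tau_s}{2}\,g_+(Y_s)+\tfrac{1-\tau_s}{2}\,g_-(Y_s).
\]
Since $\E[Z_s\mid X,Y]=g_{X_s}(Y_s)$, its mean-squared error per observed
node is a constant plus
\[
\Err(\tau)=\frac1N\sum_s\E\big[\lambda(Y_s)(\tau_s-X_s)^2\big].
\]
The loss relative to the Bayes optimum, which is the quantity bounded
in~\cite[Theorem~1]{W}, is therefore $\DR(\tau)=\Err(\tau)-\Err(\mu)$, with
$\mu=\E[X\mid Y]$.

The \emph{independence model} uses $\tau_s=\tanh\gamma_s$. We denote its
prediction by $\widehat z^{\,\mathrm{ind}}$. Its error
\[
\Eind=\E\big[\lambda(Y_1)(1-\tanh^2\gamma_1)\big]>0
\]
depends only on the observation model. Define
$\xi(x,y)=\lambda(y)(x-\tanh\gamma(y))$ and $\xi_s=\xi(X_s,Y_s)$. For
$x=\pm1$ we have $(\tau-x)^2=(1-t^2)+(\tau-t)^2-2\tau(x-t)$. Taking
$t=\tanh\gamma_s$ gives
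\begin{equation}
\label{EqnRisk}
\Err(\tau)=\Eind+\Dist(\tau)-\frac2N\,\E\ip{\tau}{\xi},
\qquad\text{where}\quad
\Dist(\tau)=\frac1N\E\|\widehat z-\widehat z^{\,\mathrm{ind}}\|_2^2 .
\end{equation}

\subsection{Efficient convex surrogates}

A convex surrogate~\cite{W} is a function
$B(\theta)=\max_{m}\{\ip{\theta}{m}-B^*(m)\}$, where $m$ ranges over a
convex relaxation of the marginal polytope and $B^*$ is strictly convex.
Given a fitted parameter $\widehat\theta$, one adds the fields to it and
reads off the pseudo-means $\tau(\gamma)$ of the labels from $\nabla B$.
As in~\cite{W}, singleton pseudomarginals are probability vectors, so that
$\tau$ maps $\real^N$ into $[-1,1]^N$. It is the gradient of a convex
function of $\gamma$, and hence
\begin{equation}
\label{EqnMono}
\ip{\tau(\gamma')-\tau(\gamma)}{\gamma'-\gamma}\ge0
\qquad\text{for all }\gamma,\gamma'\in\real^N .
\end{equation}
We call any map $\tau:\real^N\to[-1,1]^N$ satisfying~\eqref{EqnMono}
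\emph{monotone}.

A sequence of maps $\tau$ is \emph{efficient} if, for every polynomial
$p$, there are Boolean circuits of polynomial size that compute each
coordinate of $\tau(\gamma)$ to within $1/N$ from polynomially many binary
digits of $\gamma$, whenever $\|\gamma\|_\infty\le2^{p(N)}$. The circuits
may depend on the true model in any way. Thus we place no limit on the
data or the time used to choose $B$ and $\widehat\theta$. The
tree-reweighted, convexified Kikuchi (with bounded regions) and
log-determinant surrogates are efficient when their parameters have
polynomially many bits.

We also allow the strength of each observation to be misspecified. A
\emph{weight vector} is any deterministic $w\in\real^N$ with
$\|w\|_\infty\le 2^{\mathrm{poly}(N)}$; zero and negative entries are
permitted. The weighted predictor is $\tau(w\gamma)$, where the product is
taken coordinatewise. The scheme of~\cite{W} has all weights equal to one.

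\subsection{Pseudorandom vectors}

A sequence of random vectors in $\{\pm1\}^N$ is \emph{pseudorandom} if,
for each polynomial $p$, the largest advantage with which a circuit of
size $p(N)$ distinguishes it from a uniform vector tends to zero. We
identify bits with signs in the usual way.

\begin{assumption}
\label{AssOWF}
There is a one-way function secure against polynomial-size circuits.
\end{assumption}

This assumption yields generators $\PRG:\{\pm1\}^\kappa\to\{\pm1\}^N$ of
polynomial circuit size, with pseudorandom output and key length
$\kappa=N^{o(1)}$. Indeed, by~\cite{HILL} there is a generator of one-bit
stretch against which circuits of size $\kappa^j$ have advantage at most
$\kappa^{-j}$, for each $j$ and all large $\kappa$. The same then holds for
some nondecreasing $j=j(\kappa)\to\infty$. Take the least $\kappa$ with
$\kappa^{\sqrt{j(\kappa)}}\ge N$, and apply the standard iteration to
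obtain $N$ bits; this loses only factors polynomial in $N$. After
multiplying the output by one more key bit, each output coordinate is
exactly uniform.

Our second assumption is the hardness of sparse parities with noise,
introduced by Alekhnovich~\cite{Alek}. As in~\cite{AIK}, the distinguisher
may depend on the matrix. We need it only for random matrices with
linearly many rows and constant noise.

\begin{assumption}
\label{AssLPN}
For every integer $c\ge1$ and every $\rho\in(0,1/2)$, there are sets
$\mathcal M_n$, each containing at least half of the $cn\times n$ binary
matrices with three ones per row, with the following property. For every
sequence $M_n\in\mathcal M_n$, the vector $M_nx+e \bmod 2$ is
pseudorandom, where $x$ is uniform and $e$ has independent
Bernoulli$(\rho)$ entries.
\end{assumption}

\section{Construction of the models}
\label{SecCons}

All the models use repetition, whose reliability is measured by the
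overlap
\[
\phi_j=\int\min\big(p_+^{\otimes j},p_-^{\otimes j}\big),\qquad \phi_0=1.
\]
This sequence is nonincreasing. By Chernoff's theorem~\cite{Chernoff},
$\phi_j=e^{-(\chi+o(1))j}$ for some $\chi\in(0,\infty)$. If
$Y_1,\dots,Y_j$ are independent observations of the same label $x$, then
\begin{equation}
\label{EqnOverlap}
\E\min\Big\{1,\exp\Big(-2x\sum_{i\le j}\gamma(Y_i)\Big)\Big\}=\phi_j .
\end{equation}

\subsection{A key stored at random addresses}
\label{SecAddr}

This family is indexed by $\ell\to\infty$. Let $N_1$ be the least power of
two with $N_1\ge\phi_\ell^{-3}$, and take a generator with $N_1$ outputs.
Its key length is $\kappa=e^{o(\ell)}$. Put
\[
k=\Big\lfloor\frac{1}{\kappa\ell\phi_\ell}\Big\rfloor=e^{(\chi-o(1))\ell},
\qquad Q=\kappa k\ell\le N_1^{1/3}.
\]

\paragraph{Distribution of the labels:}
Draw $\kappa k$ independent uniform signs, called \emph{shares}, and divide
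them into $\kappa$ groups of size $k$. The key consists of the products of
the groups. There are $Q$ \emph{slots}, of which each share owns $\ell$.
Slot $i$ receives an independent uniform \emph{address}
$\pi_i\in\{1,\dots,N_1\}$.

There are $N_1$ \emph{body} nodes. Their labels are obtained from
$\PRG(\text{key})$ by overwriting position $\pi_i$ with the share that owns
slot $i$, for $i=1,\dots,Q$ in turn. The nodes in
$\Car=\{\pi_1,\dots,\pi_Q\}$ are the \emph{carriers}. In addition, each
bit of each address is repeated on $\ell^2$ \emph{header} nodes. The body
and the header are the observed nodes, so that $N=(1+o(1))N_1$. The
addresses are distinct with probability at least $1-Q^2/N_1=1-o(1)$.

\paragraph{Graphical model:}
We represent this distribution by a circuit whose inputs are the shares
and the address bits. Each gate computes a non-constant function of at
most three distinct wires. Such a circuit defines a pairwise Markov random
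field with at most eight states per node. There is a binary node for each
wire, and a node for each gate whose state is the tuple of its inputs.
Zero-one compatibility functions force each gate to agree with its input
and output wires. Sum-product on this field is the usual algorithm on the
factor graph of the circuit.

The choice of circuit matters for sum-product. A \emph{relay of length
$L$} consists of $D$ majority stages followed by a chain of $L$ identity
gates. A majority stage copies its input through three identity gates and
takes the majority of the copies, in the manner of von Neumann's restoring
organ~\cite{vN}. Thus a relay computes the identity.

Each address bit feeds its header nodes through identity gates, and also
feeds one relay. Each share feeds one relay. The rest of the circuit is
the \emph{core}, which has three parts.
\begin{enumerate}
\item[(i)] From the relayed address bits, it computes the \emph{selectors}
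$e_{s,i}=\mathbb I[\pi_i=s]$.
\item[(ii)] From the relayed shares, it computes
$z_{s,0}=\PRG(\text{key})_s$.
\item[(iii)] For each body node $s$, it has a chain of $Q$
\emph{multiplexers}. The $i$th is a single gate with output $z_{s,i}$. It
reads $e_{s,i}$, the wire $z_{s,i-1}$, and the original, unrelayed share
that owns slot $i$. It outputs the share if $e_{s,i}=1$, and $z_{s,i-1}$
otherwise. The observed node is $X_s=z_{s,Q}$.
\end{enumerate}
Let $r$ be the number of gates in the core, so that
$N_1\le r\le\mathrm{poly}(N)$. We take $D=4r$, with $L=20r$ for address
relays and $L=80r$ for share relays.

\subsection{Two models of bounded degree}
\label{SecBounded}

These families do not depend on the observation model. Fix an integer
$b\ge2$, let $\rho=(1-\tanh^3b)/2$, and let $n\to\infty$. Under
Assumption~\ref{AssLPN}, there are $b^2n\times n$ matrices $M$, with three
ones per row, such that $Mx+e$ is pseudorandom, each column has at most
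$200b^2+1$ ones, and the girth of the bipartite graph of $M$ tends to
infinity.

To obtain them, draw $2b^2n$ random rows. Delete each row that meets more
than $200b^2$ others, or lies on a cycle through at most $\log\log n$ rows.
A row meets at most $18b^2$ others on average, and the expected number of
cycles through $t$ rows is at most $(24b^2)^t$. Hence the expected fraction
deleted is at most $1/10$ for large $n$, and at least half of the rows
remain with probability at least $4/5$. Some such outcome lies in
$\mathcal M_n$, and we keep $b^2n$ of its remaining rows.

\paragraph{Eight-state model:}
Each node has a state in $\{\pm1\}^3$, and its label is the product of the
three spins. There are $n$ \emph{seed} nodes, $b$ \emph{copy} nodes for
each seed, and a \emph{check} node for each row of $M$. The label of each
copy is coupled to the label of its seed. The three spins of a check are
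coupled to the labels of the three seeds in its row, one spin to each
seed. A coupling between signs $x$ and $x'$ is the potential $b\,xx'$.

Summing out the copies and checks gives a constant, so the seeds are
independent and uniform. Given the seeds, each coupled sign independently
disagrees with its seed with probability $1/(1+e^{2b})$.

\paragraph{Ising model:}
Put $q=2^b$. The nodes are the binary digits of $n$ \emph{seed} words
$S_i\in\{0,\dots,q-1\}$, together with $b$ copies of each such digit, and
the $b+2$ digits of a word $V_j\in\{0,\dots,4q-1\}$ for each row $j$. The
probability of a configuration is proportional to $e^{-bH}$, where
\[
H=\sum_j\big(V_j-f_j(S)\big)^2
+2\,\#\{\text{copies that differ from their digit}\},
\qquad f_j(S)=\sum_iM_{ji}S_i+\frac q2+1 .
\]
The function $H$ is quadratic in the bits. Complementing all bits negates
each $V_j-f_j(S)$, and so preserves $H$. We therefore have an Ising model
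with zero external field, whose degrees and couplings are bounded in terms
of $b$.

Since $0\le f_j(S)<4q$, each $S$ extends to a unique configuration
$\Phi(S)$ with $H=0$. Moreover,
$\sum_{d\in\mathbb Z\setminus\{0\}}e^{-bd^2}\le3e^{-b}$. It follows that
\begin{equation}
\label{EqnGround}
\mathbb P\big[X_s\ne\Phi(S)_s\big]\le3e^{-b}\qquad\text{for every node }s .
\end{equation}

The next lemma is proved in Appendix~\ref{AppCouple}.

\begin{lemma}
\label{LemCouple}
In both models, $X$ can be coupled with a pseudorandom vector
$\widetilde X$ so that their expected Hamming distance is at most $CN/b$,
where $C$ is an absolute constant.
\end{lemma}

\section{Analysis}
\label{SecAnal}

\subsection{Insensitivity of monotone predictors}

By~\eqref{EqnRisk}, a predictor can improve on the independence model only
by correlating with $\xi$. For a monotone predictor, such a correlation
survives a small corruption of the fields, provided that the fields are
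also moved in the direction being tested.

\begin{lemma}
\label{LemMono}
Let $\tau$ be monotone. For all $\gamma,\zeta,\delta\in\real^N$ and $h>0$,
\[
\ip{\tau(\gamma)}{\zeta}\le\ip{\tau(\gamma+h\zeta+\delta)}{\zeta}
+\frac2h\|\delta\|_1 .
\]
\end{lemma}

\begin{proof}
Put $\gamma'=\gamma+h\zeta+\delta$. By~\eqref{EqnMono},
\[
h\ip{\tau(\gamma)-\tau(\gamma')}{\zeta}
\le\ip{\tau(\gamma')-\tau(\gamma)}{\delta}\le2\|\delta\|_1 .\qedhere
\]
\end{proof}

The direction $\xi$ depends on the true labels, so moving along it could
reveal them. The following lemma, proved in Appendix~\ref{AppScalar}, shows
that a short move along an approximation of $\xi$ reveals little.

\begin{lemma}
\label{LemScalar}
Let $U$ be a uniform sign and let $Y\sim p_U$. For every $\eta>0$ there
are a measurable function $\zeta(x,y)$ with finitely many values and a
number $h>0$ such that $\zeta=\zeta(U,Y)$ satisfies
\[
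\E|\xi(U,Y)-\zeta|\le\eta,\qquad\text{and}\qquad
\E\big|\E[\zeta\mid\gamma(Y)+u\zeta]\big|\le2\eta
\quad\text{for all }|u|\le h .
\]
\end{lemma}

An efficient predictor cannot extract more than this from pseudorandom
labels.

\begin{proposition}
\label{PropBlind}
Fix $\eta$, $\zeta$ and $h$ as in Lemma~\ref{LemScalar}. Let
$\widetilde X$ be pseudorandom, let $\widetilde Y$ be its observation, and
let $A$ be a random element independent of both. Suppose that $A$
determines sets of nodes $I\subseteq J$, numbers $u_s\in[-h,h]$ for
$s\in J$, and fields $\gamma'_s$ for $s\notin J$. Suppose also that
$\max_{s\notin J}|\gamma'_s|\le N$ with probability $1-o(1)$. For $s\in J$
put
\[
\widetilde\zeta_s=\zeta(\widetilde X_s,\widetilde Y_s),\qquad
\gamma'_s=\gamma(\widetilde Y_s)+u_s\widetilde\zeta_s .
\]
Then for every efficient $\tau:\real^N\to[-1,1]^N$ and every weight vector
$w$,
\[
\frac1N\,\E\sum_{s\in I}\tau_s(w\gamma')\,\widetilde\zeta_s\le2\eta+o(1).
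\]
\end{proposition}

\begin{proof}
Condition on $A$ and on the noise vector $G$ of $\widetilde Y$. For
$s\in J$, the pair $(\gamma'_s,\widetilde\zeta_s)$ now takes one of two
fixed values, according to the sign $\widetilde X_s$. Outside an event of
probability $o(1)$, all the possible fields are bounded by $N$. We may then
hardwire sufficiently many digits of the weighted fields, and of the values
of $\widetilde\zeta_s$, into a circuit for $\tau$. Thus
$N^{-1}\sum_{s\in I}\tau_s(w\gamma')\widetilde\zeta_s$ is a bounded
function of $\widetilde X$, computed to within $o(1)$ by a circuit of
polynomial size. The size bound does not depend on the conditioned values.
Applying pseudorandomness to the thresholds of this circuit shows that the
expectation changes by $o(1)$ when $\widetilde X$ is replaced by a uniform
vector.

After this replacement, condition on $A$ alone. The pairs
$(\gamma'_s,\widetilde\zeta_s)$, $s\in J$, are independent, so that
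\[
\E[\tau_s(w\gamma')\widetilde\zeta_s]
=\E\big[\tau_s(w\gamma')\,\E[\widetilde\zeta_s\mid\gamma'_s]\big]\le2\eta
\]
by Lemma~\ref{LemScalar}.
\end{proof}

\subsection{Behavior of the sum-product algorithm}

We run sum-product with parallel updates from uniform initial messages.
Both here and in the next subsection we use the following consequence of
the Cauchy--Schwarz inequality:
\begin{equation}
\label{EqnCS}
\Err(\tau)^2\le 8\,\E[\lambda(Y_1)^2]\cdot\frac1N\E\|\tau-X\|_1 .
\end{equation}

In the model of Section~\ref{SecAddr}, every message is a positive
function of one wire. Its \emph{odds} are its value at the wrong sign of
that wire, divided by its value at the true sign. A message is
\emph{forward} if it travels in the direction of the computation, and
\emph{backward} otherwise. Up to a common factor, the two values that a
gate sends back to an input are convex combinations of the two values that
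it receives from its output. Hence passing backward through a gate never
increases the absolute log odds.

Since sum-product treats the three inputs of a majority gate as
independent, a relay turns moderate confidence into near certainty. The
next lemma, proved in Appendix~\ref{AppRelay}, shows that backward messages
cannot undo this.

\begin{lemma}
\label{LemRelay}
Consider a relay with $2^D\ge K+1$ and $L\ge t_0+4D$. Suppose that the
product of the messages entering its input wire from outside the relay has
odds at most $1/96$ at all times $t\ge t_0$. Suppose that the product of
the backward messages entering its output wire always has odds at most
$e^K$. Then at all times $t\ge t_0+4D+2L$, the forward message to its
output wire has odds at most $\exp(-2^D)$.
\end{lemma}

\begin{proposition}
\label{PropBP}
In the model of Section~\ref{SecAddr}, let $\tau^{t}$ be the means computed
by $t$ iterations of sum-product with the true parameters. Then
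$\sup_{t\ge250r}\Err(\tau^t)\to0$.
\end{proposition}

\begin{proof}
We work on the event that the addresses are distinct, that
$\|\gamma\|_\infty\le N$, and that for every share and every address bit,
the combined likelihood from its observed copies has odds at most $1/200$.
By~\eqref{EqnOverlap} and Markov's inequality, the last condition fails
with probability at most
$200(\kappa k\phi_\ell+Q\phi_{\ell^2}\log_2N_1)=o(1)$. The event thus has
probability $1-o(1)$.

Put $K=2N2^r$. From the output of a relay or of a core gate, there are at
most $2^r$ directed paths to observed nodes. Hence, at all times, the
absolute log odds of the backward messages and observations entering such
a wire sum to at most $K$. For large $\ell$ we have $2^D\ge(r+3)(K+2)$.

Suppose that each input of a core gate is such a wire, and receives a
forward message with odds at most $a\le e^{-K}$. The messages from these
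wires to the gate have odds at most $ae^K$. The forward message from the
gate then has odds at most $(1+ae^K)^3-1\le ae^{K+2}$. For a multiplexer,
this conclusion needs the hypothesis only for the selector and the truly
selected input, since these two determine the output. Starting from odds
$\exp(-2^D)$ and passing through at most $r$ gates, we find that the
resulting beliefs, and the resulting messages into subsequent gates, have
odds at most $e^{-2K}$.

\emph{Addresses.} Lemma~\ref{LemRelay} applies to the address relays with
$t_0=2$. By the preceding paragraph, from time $60r$ on, every message from
a selector to its multiplexer has odds $a\le e^{-2K}$.

\emph{Shares.} Let $m(\cdot)$ be the message that a multiplexer receives
from its output. Up to scaling, it sends $m(\cdot)+a\bar m$ to the truly
selected input and $\bar m'+a\,m(\cdot)$ to the other data input, where
$\bar m$ and $\bar m'$ are convex combinations of the values of $m$. The
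log odds of the first message are within $e^{-K}$ of those of $m$, and the
log odds of the second are within $e^{-K}$ of zero. We apply this along
each chain. From time $63r$ on, the messages from all the multiplexers to a
given share have total log odds within $r^2e^{-K}=o(1)$ of the log odds of
the combined likelihood from its $\ell$ carriers. Their product therefore
has odds at most $1/96$.

\emph{Body.} Lemma~\ref{LemRelay} now applies to the share relays with
$t_0=63r$. We propagate their outputs through the generator, and then
along the chain of each body node $s\notin\Car$. From time $250r$ on, the
belief at every such node has odds at most $e^{-2K}$. There are
$(1-o(1))N$ of these nodes, so~\eqref{EqnCS} completes the proof.
\end{proof}

\subsection{Local predictors}

The \emph{sum-product heuristic} is the competitor used in the experiments
of~\cite{W}. With infinite data, it sets $\widehat\theta_s=\log\mu_s$ and
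$\widehat\theta_{st}=\log(\mu_{st}/\mu_s\mu_t)$, where in these two
formulas $\mu_s$ and $\mu_{st}$ are the prior node and edge marginals. It
then predicts by ordinary sum-product.

\begin{proposition}
\label{PropLocal}
For each observation model there are numbers $\epsilon_b$, tending to zero
as $b\to\infty$, with the following properties.
\begin{enumerate}
\item[(a)] In the eight-state model, for each fixed $t\ge2$ and all large
$n$, the sum-product heuristic with $t$ iterations has
$\Err\le\epsilon_b$.
\item[(b)] In the Ising model, there is a predictor with
$\Err\le\epsilon_b$, each coordinate of which depends on at most $3b^2$
fields. Its Euclidean Lipschitz constant is bounded in terms of $b$ alone.
\end{enumerate}
\end{proposition}

\begin{proof}
Guess each seed label, or each seed digit, by an independent random sign
with mean $\tanh(\sum\gamma_s)$, where the sum is over its $b$ copies.
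By~\eqref{EqnOverlap}, a guess is wrong with probability at most
$\delta_b=be^{-2b}+\phi_b$, which is exponentially small in $b$.

(a) The node marginals are uniform, and each edge marginal is proportional
to the exponential of its potential. So the heuristic fits the true model.
For large $n$, every ball of radius $t+1$ is a tree. The missing seeds of
the checks on the boundary of a ball of radius $t$ are then distinct. The
states in this ball consequently follow the Gibbs distribution of the ball
itself. Hence $t$ iterations compute the posterior mean of the central
label $X_s$ given the observations in the ball. This minimizes
$\E[\lambda(Y_s)(\tau_s-X_s)^2]$ among functions of those observations.

Except with probability $3e^{-2b}$, the label $X_s$ equals a product of at
most three seed labels, all of whose copies lie in the ball. The mean of
the product of the corresponding guesses is a competing predictor, with
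$\E|\tau_s-X_s|\le6(\delta_b+e^{-2b})$. Now apply~\eqref{EqnCS}.

(b) Let $\widehat S$ consist of the guessed digits, and put
$\tau=\E[\Phi(\widehat S)\mid Y]$. Each coordinate of $\Phi$ depends on at
most $3b$ digits. By~\eqref{EqnGround}, we have
$\E|\tau_s-X_s|\le6(b\delta_b+e^{-b})$, and~\eqref{EqnCS} applies again.
Each $\tau_s$ is a bounded multilinear function of the means of the
guesses. The Jacobian of $\tau$ thus has entries in $[-1,1]$, and the
number of nonzero entries in each row and column is bounded in terms of
$b$.
\end{proof}

\section{Performance bounds}
\label{SecPerf}

\subsection{Lower bounds on performance loss}

Both theorems concern arbitrary efficient monotone maps. In particular,
they cover every efficient convex surrogate, whatever its fitted
parameters.

\begin{theorem}
\label{ThmMain}
Under Assumption~\ref{AssOWF}, for every observation model, the Markov
random fields of Section~\ref{SecAddr} have the following properties.
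\begin{enumerate}
\item[(a)] Ordinary sum-product with the true parameters has $\DR=o(1)$
after polynomially many iterations, and at all later iterations.
\item[(b)] For every efficient monotone map and every weight vector, the
predictor $\tau=\tau(w\gamma)$ satisfies
\[
\DR(\tau)\ \ge\ \Eind+\Dist(\tau)-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{ThmBounded}
Under Assumption~\ref{AssLPN}, for every observation model and every
$\epsilon>0$, the following hold for each sufficiently large fixed $b$.
\begin{enumerate}
\item[(a)] For all large $n$, two iterations of the sum-product heuristic
achieve $\DR\le\epsilon$ in the eight-state model. In the Ising model, a
local predictor with Lipschitz constant independent of $n$ does so.
\item[(b)] In either model, for every efficient monotone map, the predictor
$\tau=\tau(\gamma)$ satisfies
\[
\DR(\tau)\ \ge\ \Eind+\Dist(\tau)-\epsilon\qquad\text{for all large }n .
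\]
\end{enumerate}
\end{theorem}

We note three consequences before giving the proofs.

\paragraph{Sharpness:}
The independence predictor is efficient and monotone, and it has
$\DR\le\Eind$ on every model with uniform labels. Among such models, the
worst-case loss of the best efficient convex surrogate is therefore
exactly $\Eind$. The term $\Dist(\tau)$ says more: on our examples, a
surrogate that departs from the independence prediction pays the full
squared distance in additional error.

\paragraph{Low SNR:}
For a fixed model, the upper bound of~\cite[Theorem~1]{W} tends to zero
with $\alpha$. Its constant depends on the model, and this dependence
cannot be removed. For components with means $\pm\nu$ and equal variances,
$\Eind$ tends to $\nu^2$ as $\alpha\to0$. By Theorem~\ref{ThmBounded}, so
does the worst-case loss over zero-field Ising models, however the
surrogate and the estimator are redesigned.

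\paragraph{Stability:}
Lipschitz stability is the benefit of convexity on which the analysis
in~\cite{W} rests. The successful Ising predictor in
Theorem~\ref{ThmBounded} is also globally Lipschitz, with a constant
independent of the dimension. Thus stability and efficiency together do
not force the loss.

\subsection{Proof of Theorem~\ref{ThmMain}}

Proposition~\ref{PropBP} proves part (a), and shows that $\Err(\mu)\to0$.
By~\eqref{EqnRisk}, part (b) follows once we show that
\begin{equation}
\label{EqnGoal}
\limsup\ \frac1N\,\E\ip{\tau(w\gamma)}{\xi}\le0 .
\end{equation}
Fix $\epsilon,\eta\in(0,1)$, and take $\zeta(\cdot,\cdot)$ and $h$ from
Lemma~\ref{LemScalar}. Let $T$ consist of $\lceil\epsilon N_1\rceil$ body
nodes with the smallest values of $|w_s|$, and put
$w_*=\max_{s\in T}|w_s|$. The set $T$ is deterministic. Let $J$ be the set
of body nodes that are not carriers, and let $I=J\setminus T$. Set
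$\zeta_s=\zeta(X_s,Y_s)$ for $s\in I$, and $\zeta_s=0$ otherwise.

\paragraph{Erasing the light carriers:}
Put $u_s=hw_*/w_s$ if $s\in I$ and $w_*>0$, and put $u_s=0$ otherwise.
Then $|u_s|\le h$. Define
\[
\gamma'_s=\begin{cases}
0&\text{if }s\in\Car\cap T,\\
\gamma_s+u_s\zeta_s&\text{otherwise.}
\end{cases}
\]
We have $w\gamma'=w\gamma+hw_*\zeta+\delta$, where
$\|\delta\|_1\le w_*\sum_{s\in\Car}|\gamma_s|$. If $w_*>0$, then
Lemma~\ref{LemMono} with step $hw_*$ gives
\begin{equation}
\label{EqnErase}
\E\ip{\tau(w\gamma)}{\zeta}
\le\E\ip{\tau(w\gamma')}{\zeta}+\frac2h\,\E\sum_{s\in\Car}|\gamma_s| .
\end{equation}
If $w_*=0$, then $w\gamma'=w\gamma$ and the same inequality is trivial.
The last term does not involve the weights, and it is $O(Q/h)=o(N)$.

\paragraph{The key is now hidden:}
Let $A$ consist of the addresses, the header observations, and the
observations on $\Car\setminus T$. We show that $A$ is almost independent
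of the key, using the familiar reduction from noisy shares to erased
shares (see~\cite{DDF}). For each $j$ there are probability densities
$q_j,q_{j,+},q_{j,-}$ such that
\[
p_\pm^{\otimes j}=\phi_j\,q_j+(1-\phi_j)\,q_{j,\pm}.
\]
If a share has $j$ addresses outside $T$, declare it \emph{blank} with
probability $\phi_j$, independently of its value and of the other shares.
When all addresses are distinct, we can generate the $j$ corresponding
observations from $q_j$ if the share is blank, and otherwise from
$q_{j,\pm}$ according to its value.

Each address lies in $T$ with probability at least $\epsilon$. So for
large $\ell$, a share has $j\le(1-\epsilon/2)\ell$ with probability at
least $1/2$. The shares are thus blank independently, each with
probability at least $\frac12\phi_{\lfloor(1-\epsilon/2)\ell\rfloor}$. The
probability that some group has no blank share is at most
\[
\kappa\exp\Big(-\frac k2\,\phi_{\lfloor(1-\epsilon/2)\ell\rfloor}\Big)
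=e^{o(\ell)}\exp\Big(-e^{(\chi\epsilon/2-o(1))\ell}\Big)=o(1).
\]
Call an outcome \emph{good} if the addresses are distinct and every group
has a blank share. On a good outcome, given $A$, the set of blank shares,
and the values of the other shares, the blank shares are independent and
uniform. Hence so are the bits of the key. Define a second key that equals
the true key on good outcomes, and is drawn afresh otherwise. It is
uniform and independent of $A$, and it equals the true key with
probability $1-o(1)$.

\paragraph{Using pseudorandomness:}
Let $\widetilde X$ be the output of the generator on the second key,
extended by independent uniform signs on the header. Form its observation
$\widetilde Y$ with the same noise as $Y$ on $J$, and with fresh noise
elsewhere. Then $\widetilde X$ is pseudorandom, and
$(\widetilde X,\widetilde Y)$ is independent of $A$. On good outcomes this
pair agrees with $(X,Y)$ on $J$. Moreover, $A$ determines $I$, $J$, the
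numbers $u_s$, and the fields $\gamma'_s$ outside $J$. Since $\tau$ and
$\zeta$ are bounded, Proposition~\ref{PropBlind} yields
\[
\E\ip{\tau(w\gamma')}{\zeta}\le(2\eta+o(1))N .
\]

Finally, the complement of $I$ consists of $T$, the carriers and the
header. Therefore
$\E\|\xi-\zeta\|_1\le(\eta+\epsilon\,\E|\xi_1|+o(1))N$. Together
with~\eqref{EqnErase}, these bounds show that the left side
of~\eqref{EqnGoal} is at most $3\eta+\epsilon\,\E|\xi_1|$. The models do
not depend on $\epsilon$ or $\eta$, so we may let both tend to zero.
\qed

\subsection{Proof of Theorem~\ref{ThmBounded}}

Proposition~\ref{PropLocal} proves part (a), and gives
$\Err(\mu)\le\epsilon_b$ for large $n$. For part (b), take
$\zeta(\cdot,\cdot)$ and $h$ from Lemma~\ref{LemScalar} with
$\eta=\epsilon/12$. Couple $X$ and $\widetilde X$ as in
Lemma~\ref{LemCouple}, and observe both with the same independent noise
vector $G$. Let $\gamma,\zeta$ and $\widetilde\gamma,\widetilde\zeta$ be
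the resulting vectors. They agree wherever the labels agree, so that
\[
\E\|\gamma-\widetilde\gamma\|_1+\E\|\zeta-\widetilde\zeta\|_1\le C'N/b,
\]
where $C'$ depends only on the observation model and on $\eta$. By
Lemma~\ref{LemMono},
\[
\ip{\tau(\gamma)}{\xi}\le
\ip{\tau(\widetilde\gamma+h\widetilde\zeta)}{\widetilde\zeta}
+\frac2h\|\gamma-\widetilde\gamma\|_1
+\|\zeta-\widetilde\zeta\|_1+\|\xi-\zeta\|_1 .
\]
We take expectations, and bound the first term by
Proposition~\ref{PropBlind}, with $I=J$ the set of all nodes and $u_s=h$.
Substituting into~\eqref{EqnRisk} gives
\[
\DR(\tau)\ge\Eind+\Dist(\tau)-\frac\epsilon2
-\frac{2(1+2/h)C'}{b}-\epsilon_b-o(1).
\]
Since $h$ and $C'$ do not depend on $b$, the claim follows.
\qed

\section{Discussion}
\label{SecDisc}

Fitting the wrong model can reduce the error of a convex variational
method, as the experiments of~\cite{W} show. We have shown that in the
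worst case it gains nothing over ignoring the graph, even on models where
sum-product is optimal. A guarantee that improves on the independence
model must therefore use some structure beyond the existence of a fast and
stable optimal predictor. Since the proofs use only
inequality~\eqref{EqnMono}, they also apply to learned denoisers with
values in the cube that are constrained to be monotone in the fields,
whatever their architecture.

The two theorems have different limitations. The model of
Theorem~\ref{ThmMain} has hard constraints and polynomially many hidden
nodes, and it is tuned to the observation model. Theorem~\ref{ThmBounded}
removes these features, but it does not allow weights, and its degrees and
couplings grow as $\epsilon$ decreases. We do not know whether an Ising
model of bounded degree without hidden nodes can resist all weights, or
what nonlinear transformations of the individual fields can achieve.

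\appendix

\section{Proof of Lemma~\ref{LemCouple}}
\label{AppCouple}

In the eight-state model, the check labels have exactly the distribution
of $Mx+e$. Replace the labels of the seeds and copies by fresh uniform
signs. These nodes form a fraction $(b+1)/(b^2+b+1)\le1/b$ of the total.

In the Ising model, $N=nb(b+1)+b^2n(b+2)$. Summing out a word $V_j$ gives a
factor in $[1,1+3e^{-b}]$, and summing out the copies gives a constant.
Hence the relative entropy of $S$ with respect to the uniform distribution
is at most $3b^2e^{-b}n$. Marton's inequality~\cite{Marton} states that a
distribution on $d$ bits with relative entropy $R$ can be coupled with the
uniform one at expected Hamming distance at most $\sqrt{dR/2}$. So there is
a uniform $S^\circ$ that differs from $S$ in $O(b^{3/2}e^{-b/2})n$ digits
on average. One digit affects $O(b^3)$ coordinates of $\Phi$.
By~\eqref{EqnGround}, the expected distance from $X$ to $\Phi(S^\circ)$ is
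therefore $O(b^{3/2}e^{-b/2})N$.

Starting from $\Phi(S^\circ)$, replace the seed digits, their copies, and
the two leading digits of each $V_j$ by fresh uniform bits. Then flip each
remaining bit independently with probability $\rho\le3e^{-2b}$. These
steps change $O(N/b)$ bits on average. Call the result $\widetilde X$.

To see that it is pseudorandom, we argue digit by digit, as is done for
noisy parities over integer rings~\cite{LWYY}. For $0\le a<b$, let
$x^{(a)}$ be the vector of $a$th digits of the words $S_i^\circ$. The
$a$th digits of the words $V_j$ in $\widetilde X$ form the vector
\[
Mx^{(a)}+e^{(a)}+c^{(a)}\bmod2,
\]
where $e^{(a)}$ is the added noise, and $c^{(a)}$ depends only on
$x^{(0)},\dots,x^{(a-1)}$. Replace these vectors by uniform ones in the
order $a=b-1,\dots,0$. At step $a$, fix the seed digits and the noise at
all lower positions. The higher positions are already uniform and
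independent, and position $a$ is a fixed translate of the pseudorandom
vector $Mx^{(a)}+e^{(a)}$. Each of the $b$ steps thus changes the
acceptance probability of a polynomial-size circuit by $o(1)$.
\qed

\section{Proof of Lemma~\ref{LemScalar}}
\label{AppScalar}

Since $\xi=\xi(U,Y)$ is integrable, there is a finitely valued $\zeta$ with
$\E|\xi-\zeta|\le\eta$. The variable $\gamma(Y)$ has a density, because $Y$
has one and $\gamma$ is a non-constant polynomial. For each value $a$ of
$\zeta$, let $f_a$ be the density of the measure
$\mathbb P[\gamma(Y)\in\cdot\,,\ \zeta=a]$. Then
\[
\E\big|\E[\zeta\mid\gamma(Y)+u\zeta]\big|
=\int\Big|\sum_a a\,f_a(z-ua)\Big|\,dz .
\]
Translation is continuous in $L^1$, so the right side is continuous in
$u$. We have $\E[U\mid Y]=\tanh\gamma(Y)$, and hence $\E[\xi\mid Y]=0$. At
$u=0$, the left side therefore equals
$\E|\E[\zeta-\xi\mid\gamma(Y)]|\le\eta$. Any sufficiently small $h$ has
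the required property.
\qed

\section{Proof of Lemma~\ref{LemRelay}}
\label{AppRelay}

Number the stages $i=0,\dots,D-1$. By symmetry, the three branches of a
stage carry equal messages, and the identity gates only delay them. For
stage $i$, let $f_i$ be the odds entering its input wire from the previous
stage, or from outside if $i=0$. Let $a_i$ and $c_i$ be the odds of the
forward and backward messages anywhere on a branch, and let $d_i$ be the
odds that the majority gate receives from its output. Suppressing the
delays, the updates are
\[
a_i\leftarrow f_ic_i^2,\qquad
f_{i+1}\leftarrow\frac{3a_i^2+a_i^3}{1+3a_i},\qquad
c_i\leftarrow\frac{1+(2a_i+a_i^2)d_i}{1+2a_i+a_i^2d_i}.
\]
In addition, $d_i\leftarrow c_{i+1}^3$ for $i<D-1$, while $d_{D-1}\le e^K$
at all times.

Put $\delta_i=8^{-2^i}/12$, so that $\delta_0=1/96$ and
$\delta_{i+1}=12\delta_i^2$. We claim that after time $t_0$ the updates
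preserve the bounds
\begin{equation}
\label{EqnInv}
f_i\le\delta_i,\qquad a_i\le2\delta_i,\qquad c_i\le\sqrt2,\qquad
d_i\le2\sqrt2\quad(i<D-1).
\end{equation}
This is immediate for $a_i$ and $d_i$. The new value of $f_{i+1}$ is at
most $3a_i^2\le\delta_{i+1}$, and the bound on $f_0$ holds by hypothesis.
The new value of $c_i$ is at most $1+3a_id_i\le1+6\delta_id_i$. For
$i<D-1$, this is at most $1+12\sqrt2/96<\sqrt2$. For $i=D-1$, we have
$8^{-2^{D-1}}\le e^{-2^D}\le e^{-K-1}$, so it is at most
$1+1/(2e)<\sqrt2$. This proves the claim.

During the first $L$ iterations, no backward message has yet crossed the
chain of identity gates, so all the $c_i$ and $d_i$ equal one. A forward
message crosses a stage in four iterations. Hence all the bounds
in~\eqref{EqnInv}, including $f_D\le\delta_D$, hold at time
$t_0+4D\le L$, and therefore at all later times. After $2L$ more
iterations, the bound $f_D\le\delta_D\le\exp(-2^D)$ has reached the output
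wire.
\qed

\end{document}
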